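# Tensor Attention beyond Bounded Entries: A Strict Order Hierarchy, and Quadratic-Time Training under the Asymptotic Rank Conjecture

Claude

*Autonomous unpublished manuscript*

## Abstract

Tensor attention scores triples of tokens instead of pairs. On $n$ tokens it can be trained in almost linear time if its entries are $o(\sqrt[3]{\log n})$. We study what happens when the entries reach this threshold.

First, we prove an unconditional hierarchy in the order of attention. One head of order $k$ computes the task $\mathsf{Match}_k$. Every constant-depth transformer of lower order that tolerates errors of size $n^{-o(1)}$ needs width $n^{\Omega(1)}$, even with arbitrary score functions, arbitrary MLPs and $n^{2-\epsilon}$ filler tokens. For $k=3$ this proves the conjecture of Sanford, Hsu and Telgarsky for error-tolerant transformers of every constant depth. The separation begins exactly at entries of size $\Theta(\sqrt[3]{\log n})$.

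Second, we show that Strassen's asymptotic rank conjecture removes the cubic cost at this threshold. It implies that tensor attention and its gradient can be computed in time $n^{2+\delta}$, for every $\delta>0$, whenever the dimension is $O(\log n)$ and the entries are $O(\sqrt[3]{\log n})$. The same proof shows that the asymptotic rank conjecture and the 3-Orthogonal Vectors conjecture cannot both be true.

## 1 Introduction

An attention head in a standard transformer compares one query with one key at a time. Tensor attention [SHT23, AS24] compares a query with a pair of keys, which raises the direct cost from $n^2$ to $n^3$. The theoretical case for paying this cost rests on $\mathsf{Match}_3$, the task in which each token must decide whether it belongs to a triple summing to zero. Sanford, Hsu and Telgarsky [SHT23] showed that one small tensor head solves it and that one small standard layer does not. They conjectured that additional standard layers do not help. To our knowledge, the known lower bounds on transformer size for this task cover only one layer.

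The cost side is also unsettled. For dimension $d=O(\log n)$ and entries bounded by $B=o(\sqrt[3]{\log n})$, Alman and Song [AS24] compute the forward pass in time $n^{1+o(1)}$. Cao, Liang, Shi and Song [CLSS24] do the same for the gradient. Both papers show that larger entries require nearly cubic time under the Strong Exponential Time Hypothesis (SETH). SETH has since been announced to be false [Ope26]. The usual remaining source of such cubic bounds is the 3-Orthogonal Vectors (3-OV) conjecture, which is still open [Chu26].

**Table 1: Comparison with earlier work.**

| Reference | Result | Scope |
|---|---|---|
| [SHT23, Koz+25] | $\mathsf{Match}_3$ is hard for standard attention | One layer |
| Theorem 3.1 | $\mathsf{Match}_k$ is hard for order below $k$ | Any constant depth, error-tolerant |
| [AS24, CLSS24] | Forward and backward in $n^{1+o(1)}$ | $B^3=o(\log n)$ |
| Theorem 4.2 | Forward and backward in $n^{2+\delta}$ | $B^3=O(\log n)$, asymptotic rank conjecture |

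This leaves the central question about the architecture open.

> *Is there a regime in which tensor attention does more than multi-layer standard attention, without costing more to train?*

We prove the first half for error-tolerant models. We derive the second half, in the same regime, from a standard conjecture in algebraic complexity. **Our contributions are the following.**

- Constant depth cannot make up for lower order (Theorem 3.1). In particular, standard transformers with exact arithmetic and weights of size $n^{o(1)}$ cannot compute $\mathsf{Match}_3$ with a noticeable margin (Corollary 3.2).
- The advantage of tensor attention is present at $B^3=O(\log n)$ and absent at $B^3=o(\log n)$ (Theorem 3.3). So the known almost linear time algorithms stop just before it begins.
- Under the asymptotic rank conjecture, training takes nearly quadratic time throughout the regime $B^3=O(\log n)$ (Theorem 4.2), and the $k$-OV conjecture fails for every $k\ge3$ (Corollary 4.3).

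**Roadmap.** Section 2 gives the definitions. Section 3 presents the hierarchy, and Section 4 presents the algorithm. Section 5 discusses what remains open. Related work and complete proofs are in the appendix.

## 2 Preliminary

**Basic notations.** We write $[n]=\{1,\dots,n\}$ and use $\circ$ for the entrywise product. Logarithms are in base two. For a multi-index $\alpha$, we put $|\alpha|=\sum_e\alpha_e$, $\alpha!=\prod_e\alpha_e!$ and $u^\alpha=\prod_e u_e^{\alpha_e}$.

### 2.1 Definition of Tensor Operations

A *tensor* is a trilinear form over $\mathbb Q$ in three groups of variables. Its three *dimensions* are the sizes of the groups. We write $\otimes$ for the Kronecker product. We write $T\le T'$ if $T$ arises from $T'$ by a linear substitution within each group. The *unit tensor* is $\langle D\rangle=\sum_{e=1}^D x_ey_ez_e$. The *matrix multiplication tensor* is
$$\mathsf{MM}(a,b,c)=\operatorname{tr}(XYZ),$$
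where $X,Y,Z$ have sizes $2^a\times2^b$, $2^b\times2^c$ and $2^c\times2^a$. These three parameters add under $\otimes$.

**Definition 2.1 (Asymptotic restriction).** We write $T\lesssim T'$ if $T^{\otimes m}\le\langle2^{o(m)}\rangle\otimes T'^{\otimes m}$ as $m\to\infty$.

This relation is transitive and compatible with $\otimes$. The statement $T\lesssim\langle D\rangle$ says that $T$ has *asymptotic rank* at most $D$.

**Definition 2.2 (Tight and concise tensors).** A tensor is *tight* if, in suitable bases, each group of variables has an injective integer labelling such that the labels in every monomial sum to zero. It is *concise* if its slices in each of the three directions are linearly independent.

### 2.2 Key Definitions of Tensor Attention

**Definition 2.3 (Tensor attention [SHT23, AS24]).** For $Q,K_1,K_2,V_1,V_2\in\mathbb R^{n\times d}$, the scores and output rows are
$$s_{ijl}=\frac1d\sum_{e=1}^dQ_{ie}(K_1)_{je}(K_2)_{le},\qquad O_i=\frac{\sum_{j,l}\exp(s_{ijl})\,(V_1)_j\circ(V_2)_l}{\sum_{j,l}\exp(s_{ijl})}.$$
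This is attention of order 3. Order $t$ uses $t-1$ key and value matrices in the same way. Order 2 is standard attention.

**Definition 2.4 (Gradient problem $\mathsf{ATAttLGC}(n,d,B,\epsilon)$ [CLSS24]).** The input consists of $A_1,\dots,A_5,E\in\mathbb R^{n\times d}$ and $X_1,X_2,X_3,Y_1,Y_2\in\mathbb R^{d\times d}$, with $O(\log n)$-bit fixed-point entries. The matrices
$$Q=A_1X_1,\quad K_1=A_2X_2,\quad K_2=A_3X_3,\quad V_1=A_4Y_1,\quad V_2=A_5Y_2$$
have entries in $[-B,B]$. The score matrix equals $A_1X(A_2\otimes A_3)^\top/d$, where $X_{\alpha,(\beta,\gamma)}=\sum_e(X_1)_{\alpha e}(X_2)_{\beta e}(X_3)_{\gamma e}$. The task is to compute the gradient of $\mathsf{Loss}=\frac12\|O-E\|_F^2$ with respect to $X$, to entrywise error $\epsilon$.

Our lower bound holds in a much more permissive model.

**Definition 2.5 (Order-$t$ transformer).** There are $N\ge n$ positions. Position $i\le n$ starts in a state determined by $i$ and the token $x_i$. The other positions are *fillers* and start in fixed states.

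Each of $L$ layers has $w$ *units*. At position $i$, a unit gives every tuple $J\in[N]^{t-1}$ a score in $\mathbb R\cup\{-\infty\}$ and a value in $[-1,1]$. Both are arbitrary functions of $i$, $J$ and the current states at these positions. At least one score is finite. The unit returns the softmax-weighted mean of the values.

The next state at $i$ is an arbitrary function of $i$, its current state and its $w$ unit outputs. The output bit at $i$ is a function of its last state.

We call $w$ the *width*. A head with $m$ value coordinates counts as $m$ units. The definition covers masks, positional encodings, residual connections, normalization and MLPs of any size.

**Definition 2.6 (Tolerance).** A transformer computes a function with *tolerance* $\eta\in(0,1]$ if its outputs stay correct whenever each unit output, as it is produced, is changed by at most $\eta$.

**Definition 2.7 ($\mathsf{Match}_k$ [SHT23]).** Let $M$ be the power of two in $[n^k,2n^k)$. For $x\in\mathbb Z_M^n$, we set $\mathsf{Match}_k(x)_i=1$ exactly when $x_i+x_{j_1}+\dots+x_{j_{k-1}}=0$ for some $j_1,\dots,j_{k-1}\in[n]$.

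## 3 A Strict Hierarchy in the Order of Attention

Section 3.1 states the results, and Section 3.2 explains the technique.

### 3.1 Main Results for Expressiveness

**Theorem 3.1 (Main lower bound).** For every $k\ge3$ there is a constant $C$ such that the following holds for all large $n$. If a transformer of order $t<k$, with $L$ layers, width $w$ and $N$ positions, computes $\mathsf{Match}_k$ with tolerance $\eta$, then
$$N\cdot\Big(\frac{w\log n}{\eta}\Big)^{CL}\ge n^2 .$$

Suppose $N\le n^{2-\epsilon}$. Then constant depth and tolerance $n^{-o(1)}$ force width $n^{\Omega(1)}$. If $w$ and $1/\eta$ are polylogarithmic, the depth must be $\Omega(\log n/\log\log n)$.

The bound on fillers is tight for $\mathsf{Match}_3$. With $n^2$ fillers, one layer can copy every pair of tokens to its own position, and a second layer can search the pairs.

Tolerance is automatic for the usual architecture when its weights are bounded.

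**Corollary 3.2 (Exact arithmetic).** Consider an $L$-layer standard transformer with dot-product softmax heads, residual connections, one-hidden-layer ReLU MLPs and a linear readout, evaluated over the reals. Suppose its dimensions, head counts, parameters and input embeddings are bounded by $W\ge2$. If the readout always has magnitude at least $1/W$ and its sign computes $\mathsf{Match}_3$, then $N(W\log n)^{O(L^3)}\ge n^2$.

The next theorem supplies the upper bound and locates the threshold.

**Theorem 3.3 (The threshold for expressiveness).**

1. For fixed $k\ge3$, one unit of order $k$ as in Definition 2.3 computes $\mathsf{Match}_k$ with one filler and tolerance $1/4$. It has $d=O(\log n)$ and entries $O((\log n)^{1/k})$.
2. Consider a transformer with width $n^{o(1)}$ and tolerance $n^{-o(1)}$ whose units are order-3 units as in Definition 2.3. Suppose $d=O(\log n)$, the query and key entries are $o(\sqrt[3]{\log n})$, and the value entries are scaled to $[-1,1]$. Then an order-2 transformer of the same depth computes the same function with width $n^{o(1)}$ and tolerance $n^{-o(1)}$.

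### 3.2 Planting Techniques

*Proof sketch of Theorem 3.1.* We replace each softmax mean by a small sample. Each sampled tuple is the winner of a competition with noisy scores. Once the noise is fixed, everything a position sees is a short string computed by a shallow circuit. Such a string is sensitive to two random tokens at once with probability roughly $n^{-2}$.

Now plant $k$ tokens that sum to zero. Any $k-1$ of them are independent and uniform. So if $N\ll n^2$, no position is sensitive to two of them, as long as at least one is withheld.

Planting the last token does not change this. A competing tuple, together with the query, involves at most $t<k$ planted tokens. It has therefore already lost the same comparison on an input where some planted token was withheld. Hence no output depends on two planted tokens, although $\mathsf{Match}_k$ depends on all $k$. $\square$

The complete proof is in Appendix B. Corollary 3.2 and Theorem 3.3 are proved in Appendix C.

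## 4 Fast Tensor Attention Gradient Computation at the Threshold

Section 4.1 states the algorithmic results, and Section 4.2 gives the decomposition behind them.

### 4.1 Main Results for Fast Gradient Computation

**Conjecture 4.1 (Asymptotic rank conjecture [Str94]).** Every tight and concise tensor whose three dimensions equal $D$ has asymptotic rank $D$.

We use it only for rational tensors. For these, asymptotic rank is the same over $\mathbb Q$ and $\mathbb C$: a complex decomposition of a fixed power can be taken over a number field, and passing to $\mathbb Q$ costs one constant factor for all of its powers.

**Theorem 4.2 (Main algorithmic result).** Assume Conjecture 4.1, and fix any constants $C,\delta>0$. If $d\le C\log n$ and $B^3\le C\log n$, then $\mathsf{ATAttLGC}(n,d,B,n^{-C})$ can be solved deterministically in time $O(n^{2+\delta})$. The same holds for computing $O$ to entrywise error $n^{-C}$.

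The exponent does not depend on $C$. In the SETH-based lower bound of [AS24], it tends to 3 as $C$ grows.

The $k$-OV problem gives $k$ lists of $n$ vectors in $\{0,1\}^d$. It asks for one vector from each list such that their entrywise product is zero. The $k$-OV conjecture says that for every $\delta>0$ there is a $c$ for which dimension $d=c\log n$ admits no $O(n^{k-\delta})$-time algorithm. For $k=3$, the polynomial method gives time $n^{3-1/O(\log c)}$ [AWY15].

**Corollary 4.3.** Assume Conjecture 4.1. For all constants $c,\delta>0$, the solutions of 3-OV in dimension $c\log n$ can be counted in time $O(n^{2+\delta})$. Hence the $k$-OV conjecture is false for every $k\ge3$.

### 4.2 Tensor Decomposition Techniques

**Definition 4.4 (Cylinder rank).** Let $x,y,z$ be three groups of variables. A *cylinder* is a product $F(x,y)G(y,z)H(z,x)$ of rational polynomials. The *cylinder rank* $\operatorname{crk}(f)$ of a polynomial $f(x,y,z)$ is the least number of cylinders that sum to $f$. Using disjoint copies of the variables, put
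$$f^{\times m}=\prod_{e=1}^m f(x^{(e)},y^{(e)},z^{(e)}),\qquad \kappa(f)=\lim_{m\to\infty}\operatorname{crk}(f^{\times m})^{1/m}.$$

The limit exists because cylinder rank is submultiplicative.

**Theorem 4.5 (Triple interactions reduce to pairwise ones).** Assume Conjecture 4.1. Then $\kappa(\langle D\rangle)=1$ for every $D$.

In other words, a product of $m$ three-way inner products is a sum of $2^{o(m)}$ cylinders. A cylinder can be summed over all triples of tokens with one matrix multiplication, which leads to Theorem 4.2.

*Proof sketch of Theorem 4.5.* A product of traces $\operatorname{tr}(X_eY_eZ_e)$ is a single trace of Kronecker products. If the three large matrices had rank one, this trace would be a cylinder. A Kronecker product does have rank one after some row bits are exchanged with column bits.

We undo that exchange with low-degree polynomials. This leaves matrices of small rank, together with error matrices that are sparse in suitable bases. Conjecture 4.1 converts each sparse error term into a strictly smaller dense matrix product. So any positive exponent for $\kappa$ can be improved, and the exponent must be zero. $\square$

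The complete proofs are in Appendices D and E.

## 5 Discussion and Conclusion

Entries of size $\Theta(\sqrt[3]{\log n})$ are where tensor attention first exceeds error-tolerant standard attention of any constant depth. Under the asymptotic rank conjecture, it still has nearly quadratic training cost there. The two results are consistent, since the algorithm relies on exact cancellation and is not an error-tolerant transformer.

Both results have limits. The conjecture of [SHT23] also covers polynomial depth and precision, and we do not settle that range. Removing tolerance is likely to be hard, because polynomial lower bounds for general constant-depth encoders would give new lower bounds for symmetric circuits [CPW24].

Theorem 4.2 is conditional, and its constants are impractical. The decomposition uses the conjecture only through Lemma D.3. An unconditional proof of that lemma would give time $n^{\omega+\delta}$, where $\omega<3$ is the matrix multiplication exponent, and would refute the 3-OV conjecture outright.

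# Appendix

**Roadmap.** Appendix A discusses related work. Appendices B and C prove the results of Section 3. Appendix D proves the decomposition theorem, and Appendix E derives the algorithms.

## A Related Work

**Limits of attention.** One-layer separations for higher-order attention appear in [SHT23, Koz+25, CPA26]. Chen, Peng and Wu [CPW24] prove multi-layer lower bounds for causal transformers on sequential composition. Tomlinson et al. [TSSN26] study $\mathsf{Match}_3$ in a constant-bandwidth model of chain of thought. Pfau, Merrill and Bowman [PMB24] find experimentally that filler tokens help on 3SUM.

**Constant-depth circuits.** Our planting argument adapts Rossman's method for cliques [Ros08], and Chukhin [Chu26] also runs that method with Fourier tails. The simulation of hard attention by circuits is from [HAF22]. Gumbel sampling is applied to attention in [Har24]. The circuit lower bounds for $k$-OV in [Cho+26, Chu26] apply to transformers that compile into small circuits. They do not give Theorem 3.1, where the local functions are arbitrary and the circuits have superpolynomial size.

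**Algebraic algorithms.** Björklund and Kaski [BK24] and Pratt [Pra24] first used the asymptotic rank conjecture against a fine-grained hypothesis. Our plan of splitting a sum into an easy exchanged term and a smaller correction is inspired by Fischer's swap identity and his account of the ETH refutations [Fis26]. Matching parity on typical inputs by a low-degree polynomial is the idea behind the non-rigidity theorem of Alman and Williams [AW17].

## B Proof of the Lower Bound

Constants in this section may depend on $k$. We may assume $N\le n^2$, $w/\eta\le n$ and $L\le\log n$, since otherwise Theorem 3.1 holds with $C=2$.

### B.1 Replacing means by winners

Let $K=\lceil8\eta^{-2}\ln(2LNwn)\rceil$. For each layer, position and unit, hold $K$ *competitions*. In each one, add independent standard Gumbel noise to the score of every tuple. The tuple with the largest result is the *winner*, with ties broken in a fixed order.

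The *sampled run* replaces each unit output by the mean value of its $K$ winners, rounded to the nearest multiple of $\eta$.

**Lemma B.1.** On each fixed input, the sampled run gives the correct outputs with probability at least $1-1/n$.

*Proof.* Condition on the earlier layers. By the Gumbel-max identity, the winners of a unit are independent samples from its softmax distribution. By Hoeffding's inequality, their mean value is off by more than $\eta/2$ with probability at most $2e^{-K\eta^2/8}$. Rounding adds at most $\eta/2$. A union bound over the $LNw$ unit outputs and Definition 2.6 finish the proof. $\square$

Fix the noise. We attach two bit strings to each position $i$ and layer $\ell$.

- The *record* $R_i^\ell$ lists $x_i$, if $i\le n$, and all rounded unit outputs at $i$ in the first $\ell$ layers. It determines the state at $i$.
- The *transcript* $\Gamma_i^\ell$ lists $R_i^{\ell-1}$, all winners at $i$ in layer $\ell$, and $R_j^{\ell-1}$ for every position $j$ in a winner. It determines $R_i^\ell$.

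Records have $O(w\log^2n)$ bits. So all these strings can be padded to a common length $S=(w\log n/\eta)^{O(1)}$ with $S\ge\log n$.

**Lemma B.2.** For every choice of noise, each transcript bit is computed from the bits of $x$ by an unbounded fan-in Boolean circuit of depth $O(L)$ and size $2^{O(S)}$.

*Proof.* Suppose the records of one layer are available. Whether a tuple $J$ beats a tuple $J'$ in a given competition depends on at most $2t-1$ records. It therefore has a DNF of size $2^{O(S)}$. The event that $J$ wins is an AND of these comparisons.

A bit of the winner, or of one of its records, is an OR over $J$ of "$J$ wins and the corresponding bit is 1". Each bit of the next record is a DNF in $S$ transcript bits. Thus one layer adds constant depth and $n^{O(1)}2^{O(S)}=2^{O(S)}$ gates. $\square$

### B.2 Sensitivity to two tokens

**Lemma B.3 ([LMN93]).** If a Boolean function $g$ has a circuit of depth $D$ and size $s$, then its Fourier coefficients satisfy $\sum_{|\alpha|>r}\widehat g(\alpha)^2\le2s\cdot2^{-r^{1/D}/20}$.

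**Lemma B.4.** Fix the noise and a transcript $\Gamma$. Choose $x\in\mathbb Z_M^n$, distinct $p,q\in[n]$, and $y,y'\in\mathbb Z_M$ uniformly and independently. Consider the four inputs obtained by optionally replacing $x_p$ with $y$ and optionally replacing $x_q$ with $y'$. The probability that $\Gamma$ depends on both options is at most $S^{O(L)}/n^2$.

*Proof.* Suppose $\Gamma$ depends on both options. Then either a single bit does, or two bits depend on one option each and their XOR depends on both. This gives at most $S^2$ candidate functions $g$ with values in $\{0,1\}$.

A Boolean function that depends on both of its two Boolean variables is not affine over $\mathbb R$. Hence for some candidate the integer
$$\Delta g=g(x)-g(x^p)-g(x^q)+g(x^{pq})$$
is nonzero, where superscripts mark the replacements.

Since $M$ is a power of two, the $m=n\log M$ input bits are uniform. For fixed $p,q$, Parseval's identity gives $\mathbb E(\Delta g)^2=4\sum\widehat g(\alpha)^2$, summed over the sets $\alpha$ that meet both tokens. A set $\alpha$ meets at most $|\alpha|^2$ ordered pairs of tokens. Therefore
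$$\Pr[\Delta g\ne0]\le\frac4{n(n-1)}\sum_\alpha|\alpha|^2\,\widehat g(\alpha)^2 .$$
Apply Lemmas B.2 and B.3 with $r=(20\log(2sm^2))^D=S^{O(L)}$. The last sum is at most $r^2+1$. A union bound over the candidates completes the proof. $\square$

### B.3 Extending to the whole cube: key step

Fix the noise, an input $x$, distinct positions $p_1,\dots,p_k\in[n]$, and values $y_1,\dots,y_k$. For $I\subseteq[k]$, let $x^I$ be $x$ with $y_a$ placed at $p_a$ for each $a\in I$. Records and transcripts are now functions of $I$.

A *square* consists of four sets $I,\ I\cup\{a\},\ I\cup\{b\},\ I\cup\{a,b\}$, where $a\neq b$ lie outside $I$. It is *proper* if $I\cup\{a,b\}\ne[k]$.

**Lemma B.5.** Suppose that no transcript depends on both directions of any proper square. Then every record, as a function on all subsets of $[k]$, depends on at most one index.

*Proof.* Fix a transcript $\Gamma$.

**Step 1: one proper face.** Restrict $\Gamma$ to the subsets of some $U\ne[k]$. Suppose it changes along an edge in direction $a$. In any square of this face that contains the edge, $\Gamma$ is constant in the other direction. So it also changes along the parallel edge. By connectivity, it changes along every edge in direction $a$, and hence along no other edge. Thus $\Gamma$ depends on at most one index on this face.

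**Step 2: all proper subsets.** Since $k\ge3$, Step 1 applies to every two-element set $U$. So at most one index $a$ has $\Gamma(\{a\})\ne\Gamma(\emptyset)$. If there is none, choose $a$ arbitrarily. Step 1 with $U=I$ now gives
$$\Gamma(I)=\Gamma(I\cap\{a\})\qquad\text{for all }I\ne[k].\tag{1}$$

**Step 3: the full set.** We use induction on the layer. Initial records depend on at most one index. Assume that all records of the layer before $\Gamma$ do. By (1), it suffices to prove $\Gamma([k])=\Gamma(\{a\})$.

Consider the records listed in $\Gamma(\{a\})$, which belong to the query and its winners. For $b\ne a$, equation (1) shows that they agree at $\{a\}$ and $\{a,b\}$. Each depends on at most one index, so none depends on $b$. They are therefore the same at every set containing $a$.

Let $J^*$ win some competition at $\{a\}$, and let $J$ be any other tuple. Let $I$ consist of $a$ and the indices on which the $t-1$ records of $J$ depend. Then $|I|\le t<k$. By (1), $J^*$ beats $J$ at $I$.

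The records of the query, of $J^*$ and of $J$ are the same at $I$ and at $[k]$. So $J^*$ also beats $J$ at $[k]$. Thus all winners and all listed records agree at $\{a\}$ and $[k]$, as required. $\square$

### B.4 Putting everything together

*Proof of Theorem 3.1.* Choose the noise at random. Independently, choose $x$ uniformly, distinct $p_1,\dots,p_k$ uniformly, and $y$ uniformly subject to $y_1+\dots+y_k=0$.

Any $k-1$ of the $y_a$ are independent and uniform. Hence, for $I\ne[k]$, the input $x^I$ is uniform and independent of the positions.

A fixed sum of $k$ uniform tokens, with repetitions allowed, vanishes with probability at most $k/M$. Indeed, some token has a coefficient between $1$ and $k$. So for $I\ne[k]$,
$$\Pr[\mathsf{Match}_k(x^I)_{p_1}=1]\le kn^{k-1}/M\le k/n .$$
On the other hand, $\mathsf{Match}_k(x^{[k]})_{p_1}=1$ always.

By Lemma B.1, with probability at least $1-2^k(k+1)/n\ge1/2$, the sampled output at $p_1$ is $1$ at $[k]$ and $0$ at every other set. The last record at $p_1$ then depends on all $k$ indices. So the hypothesis of Lemma B.5 fails with probability at least $1/2$.

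There are $LN$ transcripts and at most $k^22^k$ proper squares. Each proper square involves at most $k-1$ of the $y_a$, so it has exactly the distribution in Lemma B.4. Therefore
$$\frac12\le k^22^k\cdot LN\cdot\frac{S^{O(L)}}{n^2}.$$
Substituting $S=(w\log n/\eta)^{O(1)}$ proves the theorem. $\square$

## C Bounded Weights and the Threshold

*Proof of Corollary 3.2.* Perturb every coordinate of every head output by at most $\zeta\le1$. Unperturbed head outputs are convex combinations of values. So all state coordinates, with or without perturbation, are bounded by some $U=W^{O(L)}$.

Suppose the exact and perturbed states differ by at most $\Delta$ in every coordinate. Their scores differ by at most $W^{O(1)}U\Delta$. Softmax is 2-Lipschitz from $\ell_\infty$ to $\ell_1$, so the next states differ by at most $W^{O(1)}(U^2\Delta+\zeta)$. The readout therefore moves by at most $W^{O(L^2)}\zeta$.

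After scaling the values to $[-1,1]$, the model has tolerance $W^{-O(L^2)}$ and width at most $W^2$. Now apply Theorem 3.1. $\square$

*Proof of Theorem 3.3.*

**Part 1.** For nonzero $s\in\mathbb Z_M$ and uniform $a\in\mathbb Z_M$, we have $\mathbb E\cos(2\pi as/M)=0$. By Hoeffding's inequality and a union bound, there are $a_1,\dots,a_r$ with $r=O(\log n)$ such that
$$\phi(s)=\frac1r\sum_{e=1}^r\cos(2\pi a_es/M)\le\frac12\qquad\text{for all }s\ne0 .$$
Also $\phi(0)=1$. Let $\lambda=4\ln(10(n+1)^{k-1})$.

Give a tuple of input tokens the score $\lambda\phi(x_i+x_{j_1}+\dots+x_{j_{k-1}})$. The cosine of a sum of $k$ angles is a signed sum of $2^{k-1}$ products of sines and cosines. So this score uses $2^{k-1}r$ coordinates. Set the filler's keys to zero on them.

Use $r$ more coordinates, on which only the filler has nonzero keys, to give the all-filler tuple the score $3\lambda/4$. Mixed tuples have score zero. Each coordinate product needs magnitude at most $d\lambda/r=O(\log n)$, and we split this scale equally among its $k$ factors.

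Input tokens have value $1$ and the filler has value $0$. If a match exists, tuples of value $0$ carry total softmax weight at most $(n+1)^{k-1}e^{-\lambda/4}=1/10$. If none exists, the same bound holds for tuples of value $1$. Thresholding at $1/2$ proves Part 1.

**Part 2.** Let $\eta=n^{-o(1)}$ be the tolerance, and let $B$ bound the query and key entries. Put $R=B^3=o(\log n)$ and $\tau=\eta e^{-R}/16$. All scores lie in $[-R,R]$. On this interval, the Taylor polynomial of $\exp$ of some degree $g=O(R+\log(2/\eta))=o(\log n)$ has error at most $\tau$.

Consider a unit with scalar values $v_j$ and $v'_l$. Its numerator, divided by $N^2$, is within $\tau$ of
$$\sum_{|\alpha|\le g}\frac{(B^2/d)^{|\alpha|}Q_i^\alpha}{\alpha!}\Big(\frac1N\sum_j((K_1)_j/B)^\alpha v_j\Big)\Big(\frac1N\sum_l((K_2)_l/B)^\alpha v'_l\Big).$$
The denominator is the case $v=v'=1$, and its normalized value is at least $e^{-R}$.

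Each mean in parentheses is one order-2 unit with constant scores. There are at most $4\binom{d+g}{g}=n^{o(1)}$ of them. The absolute values of the coefficients sum to at most $e^R$. So errors of $\tau e^{-R}/3=n^{-o(1)}$ in the means add at most $\tau$ to each expression.

The ratio is then off by at most $4\tau/(e^{-R}-2\tau)<\eta$, which the original transformer tolerates. $\square$

## D Proof of the Decomposition Theorem

### D.1 Facts for cylinder rank

Define
$$\theta=\sup\frac{\log\kappa(\mathsf{MM}(a,b,c))}{a+b+c},$$
where the supremum is over integers $a,b,c\ge0$ that are not all zero. Every monomial is a cylinder, so $0\le\theta\le1$. Our goal is $\theta=0$.

**Fact D.1.**

1. Replacing the variables of a group by polynomials in that same group does not increase $\kappa$.
2. We have $\kappa(f^{\times m})=\kappa(f)^m$ and $\kappa(f+g)\le\kappa(f)+\kappa(g)$.
3. If $T\lesssim\mathsf{MM}(a,b,c)$, then $\kappa(T)\le2^{\theta(a+b+c)}$.

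*Proof.* Such substitutions map cylinders to cylinders, which gives Part 1. The first claim of Part 2 follows from the definition.

For the second claim, fix $\epsilon>0$. Then $\operatorname{crk}(f^{\times j})=O((\kappa(f)+\epsilon)^j)$, and likewise for $g$. Expanding the product gives
$$\operatorname{crk}((f+g)^{\times m})\le\sum_j\binom mj\operatorname{crk}(f^{\times j})\operatorname{crk}(g^{\times(m-j)})=O((\kappa(f)+\kappa(g)+2\epsilon)^m).$$

For Part 3, note that $T^{\times m}$ is $T^{\otimes m}$ evaluated on Kronecker products. Parts 1 and 2 give
$$\kappa(T)^m\le\kappa(T^{\otimes m})\le2^{o(m)}\kappa(\mathsf{MM}(ma,mb,mc))\le2^{\theta m(a+b+c)+o(m)}.\qquad\square$$

### D.2 Sparse matrix products

**Lemma D.2.** Assume Conjecture 4.1. If $T$ is tight and its dimensions are at most $D$, then $T\lesssim\langle D\rangle$.

*Proof.* Tightness is preserved by deleting variables in the tight bases, by Kronecker products and by direct sums. In a tight tensor, distinct parallel slices have disjoint supports. So deleting the zero slices makes it concise.

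Do this to $T^{\otimes m}$, and take the direct sum of the result with its two cyclic rotations. This sum is tight and concise, and its three dimensions are equal and at most $3D^m$. Hence $T^{\otimes m}$ has asymptotic rank at most $3D^m$. Take $m$-th roots and let $m\to\infty$. $\square$

Matrix multiplication is tight. To see this, take a large integer $q$ and label $X_{uv},Y_{vw},Z_{wu}$ by $u-qv$, $qv-q^2w$ and $q^2w-u$. In particular, Conjecture 4.1 implies $\omega=2$.

**Lemma D.3.** Assume Conjecture 4.1. Let $g$ be an integer with $0\le g\le\min(a,b)$. Obtain $T$ from $\mathsf{MM}(a,b,c)$ by keeping at most a $4^{-g}$ fraction of the entries of $X$ and setting the rest to zero. Then $\kappa(T)\le2^{\theta(a+b+c-g)}$.

*Proof.* Let $T'=\mathsf{MM}(a-g,b-g,c+g)$. Its dimensions are $2^{a+b-2g}$, $2^{b+c}$ and $2^{c+a}$, which bound those of $T$. Let $h=a+b+c$, and choose a matrix multiplication tensor $U$ with $T'\otimes U=\mathsf{MM}(h,h,h)$.

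Then $T\otimes U$ is tight and has dimensions at most $4^h$. Strassen's theorem on the asymptotic subrank of matrix multiplication [Str88] states that $\langle4^h\rangle\lesssim\mathsf{MM}(h,h,h)$. With Lemma D.2, this gives
$$T\otimes U\lesssim\langle4^h\rangle\lesssim T'\otimes U .$$
Applying this $j$ times, reusing the same $U$, gives $T^{\otimes j}\otimes U\lesssim T'^{\otimes j}\otimes U$. By Fact D.1,
$$\kappa(T)^j\le\kappa(T^{\otimes j}\otimes U)\le2^{\theta j(a+b+c-g)+O(1)}.$$
Let $j\to\infty$. $\square$

By cyclic symmetry, the lemma also applies when $Y$ or $Z$ is the sparse matrix.

### D.3 Exchanging row and column bits: key step

View a $2^a\times2^b$ matrix as a vector indexed by $a$ row bits and $b$ column bits. Fix $m\ge1$ disjoint pairs, each consisting of a row bit and a column bit. Let $\Sigma$ be the linear operator that exchanges the two bits in every pair. The next lemma is unconditional.

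**Lemma D.4.** For every integer $r\ge1$ there are rational linear operators satisfying
$$\mathrm{Id}=E_1+E_2+E_3+\Lambda\Sigma$$
with the following properties.

1. Each $E_i(X)$ equals $P_iX'P_i'$, where $P_i,P_i'$ are fixed matrices and $X'$ depends linearly on $X$. The matrix $X'$ is supported on a fixed set of entries of density at most $2e^{-2r^2/m}$. If $m\le r$, then $E_i=0$.
2. The operator $\Lambda$ multiplies matrix rank by at most $4^{6r}\sum_{j\le6r}\binom mj$.

*Proof.* Exchanging two bits takes three steps, each of which adds one bit to the other modulo 2. Applying each step to all pairs gives $\Sigma=G_3G_2G_1$.

On one pair, such a step becomes $\operatorname{diag}(1,1,1,-1)$ after conjugating its target bit by $\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$. So for each $i$ there is a change of basis, on rows alone or on columns alone, in which $G_i$ multiplies each entry by $(-1)^s$. Here $s$ is the number of pairs whose two bits both equal 1.

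Interpolate a polynomial $p$ of degree at most $2r$ with $p(s)=(-1)^s$ for all integers $s$ such that $|s-m/4|\le r$. Let $\Lambda_i$ multiply each entry by $p(s)$ in the $i$-th basis.

In that basis, $F_i=\mathrm{Id}-\Lambda_iG_i$ is diagonal and vanishes unless $|s-m/4|>r$. For a uniformly random entry, $s$ is binomial with parameters $m$ and $1/4$. By Hoeffding's inequality, the remaining entries have density at most $2e^{-2r^2/m}$. There are none if $m\le r$. Telescoping gives
$$\mathrm{Id}=F_1+F_2\Lambda_1G_1+F_3\Lambda_2G_2\Lambda_1G_1+\Lambda_3G_3\Lambda_2G_2\Lambda_1G_1 .$$
The first three terms are $E_1,E_2,E_3$, which proves Part 1.

Each $\Lambda_i$ is a sum of operators that act on at most $2r$ pairs. The $G_i$ act pair by pair, so conjugation by them preserves this property. Moving them to the right, we write the last term as $\Lambda\Sigma$, where $\Lambda$ is a sum of operators that act on at most $6r$ pairs.

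Collect these operators according to their set of pairs. Expanding in matrix units on the row bits writes an operator on $j$ pairs as a sum of at most $4^j$ maps $X\mapsto PXP'$. This proves Part 2. $\square$

### D.4 Putting everything together

*Proof of Theorem 4.5.* Fix $0<\delta<1/13$ and integers $a,b,c\ge0$, not all zero. Let $k\to\infty$ through common multiples of the nonzero numbers among $a+b$, $b+c$ and $c+a$. Put $\nu=k(a+b+c)$. We have
$$\mathsf{MM}(a,b,c)^{\times k}=\operatorname{tr}(XYZ),$$
where $X=X_1\otimes\dots\otimes X_k$, and likewise for $Y$ and $Z$.

**Step 1: splitting the matrices.** Suppose $a,b>0$, and put $k_1=ka/(a+b)$. The first $k_1$ factors of $X$ have $m=k_1b$ column bits. The other factors have $(k-k_1)a=m$ row bits. Pair these bits.

After the exchange, the first $k_1$ factors depend only on the row index, and the others depend only on the column index. So $\Sigma X$ is an outer product of two vectors of polynomials.

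Apply Lemma D.4 with $r=\lceil\delta\nu\rceil$. It gives
$$X=E_1(X)+E_2(X)+E_3(X)+\widetilde X ,$$
where $\widetilde X$ is a sum of at most
$$\rho=2^{(12\delta+h_2(6\delta)+o(1))\nu}$$
outer products of polynomial vectors. Here $h_2$ is the binary entropy, and we used $m\le\nu$. If $a=0$ or $b=0$, then $X$ is already an outer product, and we take $\widetilde X=X$. Split $Y$ and $Z$ in the same way.

**Step 2: the error terms.** Replace $X$, $Y$ and $Z$ in turn. This writes $\operatorname{tr}(XYZ)$ as $\operatorname{tr}(\widetilde X\widetilde Y\widetilde Z)$ plus at most nine terms, each containing one error matrix.

Let $g=\lfloor\delta^2\nu\rfloor$. If an error matrix of $X$ is nonzero, then $g\le r<m\le\min(ka,kb)$. Its density is at most $2e^{-2\delta^2\nu}\le4^{-g}$ for large $\nu$. The same holds for $Y$ and $Z$.

The fixed matrices $P_i,P_i'$ can be absorbed into the neighbouring factors of the trace. By Fact D.1 and Lemma D.3, every error term has $\kappa\le2^{\theta(\nu-g)}$.

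**Step 3: the main term.** For outer products,
$$\operatorname{tr}(u_1v_1^\top u_2v_2^\top u_3v_3^\top)=(v_1^\top u_2)(v_2^\top u_3)(v_3^\top u_1),$$
which is a cylinder. So $\operatorname{tr}(\widetilde X\widetilde Y\widetilde Z)$ has cylinder rank at most $\rho^3$.

**Step 4: the exponent.** By Fact D.1,
$$\kappa(\mathsf{MM}(a,b,c))^k\le9\cdot2^{\theta(\nu-g)}+\rho^3 .$$
Take logarithms, divide by $\nu$ and let $k\to\infty$. The resulting bound does not depend on $a,b,c$, so
$$\theta\le\max\{(1-\delta^2)\theta,\ 36\delta+3h_2(6\delta)\}.$$
If $\theta>0$, both terms are less than $\theta$ for small $\delta$. Hence $\theta=0$.

Finally, $\langle D\rangle$ is a restriction of a matrix multiplication tensor to diagonal matrices. Thus $\kappa(\langle D\rangle)=1$. $\square$

## E From the Decomposition to the Algorithms

For $u,v\in\mathbb Q^n$, define
$$Z_i(u,v)=\sum_{j,l}\exp(s_{ijl})\,u_jv_l .$$

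**Lemma E.1.** Under the hypotheses of Theorem 4.2, let $u,v$ have $O(\log n)$-bit fixed-point entries. For every constant $C'$, all $n$ values $Z_i(u,v)$ can be computed to error $n^{-C'}$ in time $O(n^{2+\delta})$.

*Proof.* For a triple $(i,j,l)$, put $\sigma_e=Q_{ie}(K_1)_{je}(K_2)_{le}/d$. Then $\sum_e|\sigma_e|\le B^3$ and
$$\exp(s_{ijl})=\sum_{\alpha\in\mathbb N^d}\frac{\sigma^\alpha}{\alpha!}.$$
The terms with $|\alpha|>g$ have total magnitude at most $\sum_{q>g}B^{3q}/q!$. Choose $g=O(\log n)$ so that this tail changes each $Z_i(u,v)$ by at most $n^{-C'}$.

Let $D$ be a constant. Write $\alpha_e=D\beta_e+\gamma_e$ with $0\le\gamma_e<D$, and keep the terms with $|\beta|\le g/D$. They include all terms with $|\alpha|\le g$, and their sum is
$$\sum_{|\beta|\le g/D}\ \prod_{e=1}^d\ \sum_{\gamma=0}^{D-1}\frac{\sigma_e^{D\beta_e+\gamma}}{(D\beta_e+\gamma)!}.\tag{2}$$
Since $d,g=O(\log n)$, we can choose $D$ so that there are $\binom{d+\lfloor g/D\rfloor}{d}\le n^{\delta/4}$ choices of $\beta$.

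Each innermost sum in (2) is $\langle D\rangle$ evaluated on three vectors, which depend on $i$, $j$ and $l$ respectively. By Theorem 4.5, there is a constant $m$ with $\operatorname{crk}(\langle D\rangle^{\times m})\le2^{\delta m/(4C)}$. Fix one such decomposition. It is a rational polynomial identity of constant size.

Split the $d$ factors into groups of $m$, padding with ones, and apply this identity to each group. Then (2) becomes a sum of $O(n^{\delta/2})$ expressions $F_{ij}G_{jl}H_{li}$. Each matrix entry is computable in polylogarithmic time. After clearing a common denominator, it has polylogarithmically many bits.

For each expression, the required sums over $j,l$ form the diagonal of
$$F\operatorname{diag}(u)\,G\operatorname{diag}(v)\,H .$$
Since $\omega=2$, we can compute this product exactly in time $O(n^{2+\delta/2})$. The total time is $O(n^{2+\delta})$. $\square$

*Proof of Theorem 4.2.* Write $A[e]$ for column $e$ of a matrix $A$, and put $D_i=Z_i(\mathbf1,\mathbf1)$. The forward pass is
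$$O_{ie}=Z_i(V_1[e],V_2[e])/D_i .$$
Let $R=O-E$. Differentiating the softmax, as in [CLSS24], gives
$$\frac{\partial\,\mathsf{Loss}}{\partial s_{ijl}}=\frac{\exp(s_{ijl})}{D_i}\,\big\langle R_i,\ (V_1)_j\circ(V_2)_l-O_i\big\rangle .$$
Therefore
$$\frac{\partial\,\mathsf{Loss}}{\partial X_{\alpha,(\beta,\gamma)}}=\frac1d\sum_i\frac{(A_1)_{i\alpha}}{D_i}\Big(\sum_eR_{ie}\,Z_i\big(A_2[\beta]\circ V_1[e],\,A_3[\gamma]\circ V_2[e]\big)-\langle R_i,O_i\rangle\,Z_i\big(A_2[\beta],A_3[\gamma]\big)\Big).$$

These formulas need $O(d^3)$ calls to Lemma E.1, which we make with $\delta/2$ in place of $\delta$. All quantities have magnitude $n^{O(1)}$, and $D_i\ge e^{-B^3}\ge n^{-O(1)}$. So a large enough constant $C'$ gives final error $n^{-C}$. $\square$

*Proof of Corollary 4.3.* For lists $(x_i)$, $(y_j)$ and $(z_l)$, the number of solutions is
$$\sum_{i,j,l}\prod_{e=1}^d(1-x_{ie}y_{je}z_{le}).$$
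Each factor is an evaluation of $\langle2\rangle$. Grouping the factors as in Lemma E.1 computes this sum exactly in time $O(n^{2+\delta})$.

For $k>3$, enumerate one vector from each of $k-3$ lists and multiply them entrywise into a remaining list. This gives time $O(n^{k-1+\delta})$ for every constant $c$. $\square$
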